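\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Generalized Logarithmic Sobolev Inequality]{Generalized Logarithmic Sobolev Inequality below the Legendre Transform of the Modulus of Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $e^{-V}$ be a probability density whose $C^1$ potential has a convex, coercive modulus of convexity $\sigma$. The classical generalized logarithmic Sobolev inequality for $e^{-V}$ has energy $\sigma^*$. We show that $\sigma^*$ can be replaced, with no loss in its constant, by the convex envelope of its minimum with a dimension-free $2$-homogeneous function. This contains and improves a criterion of Caillet and Coudreuse. For the best modulus of $V$, the new energy is optimal up to a universal dilation among those valid for all tilts and convex restrictions of $e^{-V}$. When $\sigma=\|\cdot\|^p/p$ with $p>2$ and conjugate exponent $q$, we lower the energy further, to $\|z\|_*^q/q-2(2-q)+o(1)$ at infinity. For the Euclidean norm, the constant $2(2-q)$ is the best possible.
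\end{abstract}

\maketitle

\section{Introduction}

Let $\eta=e^{-V}$ be a probability density on a convex domain $\Omega\subset\R^d$. We call a Borel function $G:\R^d\to[0,+\infty)$ \emph{admissible} for $\eta$ if the generalized logarithmic Sobolev inequality
\begin{equation}\label{eq:LSI}
\int_\Omega g\log g\dd\eta\le\int_\Omega G(\nabla\log g)\,g\dd\eta
\end{equation}
holds for every positive $g$ of class $C^1$ with $\int g\dd\eta=1$. We ask how small $G$ can be when all we know about $V$ is a modulus of convexity $\sigma$.

The Pr\'ekopa--Leindler inequality and optimal transport both lead to the Legendre transform $G=\sigma^*$ \cite{BL,CGH}. Caillet and Coudreuse \cite{CC} recently used the JKO scheme to obtain a family of admissible functions $G=H+L$, built from a modulus of convexity and a modulus of monotonicity. They left open whether this family contains new inequalities. We shall see that each of its members is itself the Legendre transform of a modulus of $V$. An improvement therefore has to go below $\sigma^*$.

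We do this near the origin for every convex coercive modulus, and at infinity for regular superquadratic functions of a norm. For powers of the Euclidean norm we find the exact amount that can be gained at infinity.

\subsection{Statement of the Main Results}

The following assumptions and notations are used throughout.
\begin{itemize}
\item $\Omega\subset\R^d$ is open and convex, possibly unbounded. The potential $V\in C^1(\Omega)$ is convex and $\eta=e^{-V}$ is a probability density.
\item $D_V(y,x):=V(y)-V(x)-\nabla V(x)\cdot(y-x)$. A function $\sigma:\R^d\to[0,+\infty]$ is a \emph{modulus of convexity} of $V$ if $D_V(y,x)\ge\sigma(x-y)$ for all $x,y\in\Omega$.
\item $\sigma$ is a convex, lower semicontinuous modulus of convexity of $V$, and $K:=\{\sigma\le1\}$ is bounded. Then $K$ is a convex body with $0$ in its interior. Its gauge and support function are
\[
N(v):=\inf\{t>0:v\in tK\},\qquad N_*(z):=\max_{v\in K}z\cdot v .
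\]
\item With $c:=2^{-36}$, we put $F_\sigma:=\max\{\sigma,cN^2\}$ and $G_\sigma:=F_\sigma^*$.
\end{itemize}

\begin{theorem}\label{thm:main}
The function $G_\sigma$, which is the convex envelope of
\[
\min\Big\{\sigma^*,\ \frac{1}{4c}N_*^2\Big\},
\]
is admissible for $\eta$.
\end{theorem}

Thus the energy is at most quadratic at the origin, however degenerate the modulus, and it never exceeds $\sigma^*$. The second result adds a gain at infinity.

\begin{theorem}\label{thm:infinity}
Suppose that $\sigma=\psi(\|\cdot\|)$ for a norm $\|\cdot\|$ and a convex function $\psi:[0,\infty)\to[0,\infty)$. Assume that $\psi$ is $C^2$ with $\psi''>0$ near infinity and that, as $t\to\infty$,
\begin{equation}\label{eq:psi}
\frac{\psi''(t+u)}{\psi''(t)}\to1\ \text{ locally uniformly in }u,\qquad \frac{\psi'(t)}{t\psi''(t)}\to\theta\in[0,1).
\end{equation}
Then there is a nondecreasing function $\delta$, depending only on $\psi$, with $\delta(0)=0$ and $\delta(+\infty)=2(1-\theta)$, such that $G:=(F_\sigma+\delta(\|\cdot\|))^*$ is admissible for $\eta$. It satisfies
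\[
G\le G_\sigma\qquad\text{and}\qquad\lim_{|z|\to\infty}\big(\sigma^*(z)-G(z)\big)=2(1-\theta).
\]
\end{theorem}

For instance, let $\sigma=\frac\lambda p\|\cdot\|^p$ with $\lambda>0$, $p>2$ and $q=p/(p-1)$. Then $\theta=q-1$, and \eqref{eq:LSI} holds with a function $G$ such that
\begin{equation}\label{eq:power}
\begin{gathered}
G(z)\le\min\Big\{\frac{\|z\|_*^q}{q\lambda^{q-1}},\ \frac{\|z\|_*^2}{c\,\lambda^{2/p}}\Big\}\quad\text{for all }z,\\
G(z)=\frac{\|z\|_*^q}{q\lambda^{q-1}}-2(2-q)+o(1)\quad\text{as }|z|\to\infty .
\end{gathered}
\end{equation}

Both theorems have converses. Let $\sigma_V$ be the largest convex lower semicontinuous modulus of $V$, so that
\begin{equation}\label{eq:best}
\sigma_V^*(z)=\sup_{x,y\in\Omega}\{z\cdot(x-y)-D_V(y,x)\}.
\end{equation}
Moduli are preserved when we add an affine function to $V$ or restrict it to a convex subset. Any criterion stated in terms of moduli therefore produces functions $\tilde G$ as in (i) below.

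\begin{theorem}\label{thm:optimal}
\begin{enumerate}
\item[(i)] There is a universal constant $M$ with the following property. Suppose that $\tilde G$ is admissible for all probability densities proportional to $e^{-V(x)+w\cdot x}$ on $\Omega'$, where $w\in\R^d$ and $\Omega'\Subset\Omega$ is open and convex. Then $G_{\sigma_V}(z)\le\tilde G(Mz)$ for all $z$.
\item[(ii)] Let $p>2$ and $d\ge1$. Suppose that $\tilde G$ is locally bounded and admissible for every pair $(\Omega,V)$ in dimension $d$ with the Euclidean modulus $|\cdot|^p/p$. Then
\[
\liminf_{|z|\to\infty}\Big(\frac{|z|^q}{q}-\tilde G(z)\Big)\le2(2-q).
\]
\end{enumerate}
\end{theorem}

\subsection{A Remark on the hypotheses and on the constants}

In Theorem \ref{thm:main} the modulus need not be radial, even or finite. A non-convex modulus can be replaced by its closed convex envelope, which has the same Legendre transform. The definition in \cite{CC} is written with $\sigma(-\,\cdot)$. Our sign is the one with which the modulus enters the estimates of that paper, and the two agree for even moduli.

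The constants $c$ and $M$ are far from optimal, and we give no rate for the convergence of $\delta$. The constants that are sharp are the factor $1$ in front of $\sigma^*$ and the term $2(2-q)$, in the sense of Theorem \ref{thm:optimal}(ii).

\subsection{Comparison with the Literature}

For a quadratic modulus, $\sigma^*$ gives the inequality of Gross \cite{Gross} and Bakry--\'Emery \cite{BE}, which Gaussian measures saturate. Bobkov and Ledoux \cite{BL} treated powers of a norm and obtained the first term of the minimum in \eqref{eq:power}. Cordero-Erausquin, Gangbo and Houdr\'e \cite{CGH} extended this to convex moduli and to other entropies. The theorem of Caillet and Coudreuse \cite{CC} is recalled in Section \ref{sec:CC}, where we deduce it from Theorem \ref{thm:main}.

Energies with one behaviour at zero and another at infinity are well known. Gentil, Guillin and Miclo \cite{GGM} and Barthe and Roberto \cite{BR} studied them on the line. Gentil \cite{Gentil} proved a position-dependent inequality and deduced such energies for a class of even, strongly convex potentials on $\R$. In higher dimension, Milman and Sodin \cite{MS} proved dimension-free isoperimetric inequalities for moduli which are functions of a norm, and recovered \cite{BL} up to a universal factor. Criteria based on integrability or concentration are given by Barthe and Kolesnikov \cite{BK} and by Wu and Zhang \cite{WZ}.

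For radial moduli, and up to multiplicative constants, the shape of $G_\sigma$ is what these works lead one to expect. What is new in Theorem \ref{thm:main} is that no constant is lost in front of $\sigma^*$ and that $\sigma$ may be anisotropic. We know of no earlier result on the second-order term of Theorem \ref{thm:infinity}.

Several of our tools are borrowed. The reduction to dimension one uses the localization lemma \cite{LS,KLS}, as in \cite{MS}. Lemma \ref{lem:dual} is a non-quadratic form of the classical link between logarithmic Sobolev inequalities and ground state energies \cite{Gross,Rothaus}, written in the Riccati variable. Lemma \ref{lem:conc} adapts the proof of Cheeger's inequality for log-concave measures on the line, see \cite{Bobkov}.

\subsection{The classical transport proof}

We first recall, formally and in dimension one, where $\sigma^*$ comes from. Let $T$ be the increasing map sending $g\eta$ to $\eta$, and let $v=\mathrm{id}-T$. A change of variables and an integration by parts give
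\[
\int(\log g)'\,v\,g\dd\eta-\int g\log g\dd\eta=\int\big[D_V(T(x),x)+T'-1-\log T'\big]\,g\dd\eta .
\]
The bracket is at least $\sigma(v)$, and Young's inequality yields \eqref{eq:LSI} with $G=\sigma^*$.

The discarded term $T'-1-\log T'$ is hard to use, since it barely penalizes small values of $T'$. We shall instead obtain $v$ from a first order differential equation. The map $T$ is then no longer a transport map and may fail to be monotone. In exchange, the remainder becomes $e^{T'-1}-T'$, which controls the oscillation of $v$.

\section{Preliminaries}

\subsection{Modulus of convexity}

A modulus can always be taken at least quadratic outside $K$.

\begin{lemma}\label{lem:modulus}
The function $\hat\sigma:=\max\{\sigma,\frac12(N-1)_+^2\}$ is a convex lower semicontinuous modulus of $V$. Moreover $\{\hat\sigma\le1\}=K$, and $\hat\sigma\ge N^2/4$ outside $K$.
\end{lemma}

\begin{proof}
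Let $N(e)=1$ and $f(t):=D_V(x-te,x)$. For $\rho>1$ we have $\sigma(\rho e)>1$, hence
\[
\rho\,\big(f'(t+\rho)-f'(t)\big)\ge f(t+\rho)-f(t)-\rho f'(t)\ge1 .
\]
So $f'(t)\ge\lfloor t/\rho\rfloor/\rho$ for $t\ge0$. Letting $\rho\downarrow1$ gives $f'(t)\ge(t-1)_+$, and we integrate. Outside $K$, convexity gives $\sigma\ge N$, and $\max\{N,\frac12(N-1)^2\}\ge N^2/4$.
\end{proof}

\subsection{Localization}

\begin{theorem}[{\cite[Lemma 2.5]{LS}, \cite[Lemma 2.1]{KLS}}]\label{thm:loc}
Let $f_1,f_2$ be lower semicontinuous integrable functions on $\R^d$ with positive integrals. There exist $a,b\in\R^d$ and an affine function $l:[0,1]\to[0,\infty)$ such that
\[
\int_0^1l(t)^{d-1}f_i((1-t)a+tb)\dd t>0,\qquad i=1,2.
\]
\end{theorem}

A \emph{needle} with direction $e\ne0$ is a segment $\{a+te:t\in[\alpha,\beta]\}\subset\Omega$, together with a probability density $e^{-V_1}$ on $[\alpha,\beta]$ such that $V_1(t)-V(a+te)$ is convex and $C^1$. The potential $V_1$ has the modulus $t\mapsto\sigma(te)$. On a needle, test functions are positive and $C^1$ on the closed interval.

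\begin{lemma}\label{lem:needle}
Let $F:\R^d\to[0,+\infty]$ with $F(0)=0$ and $F^*$ finite. If $(t\mapsto F(te))^*$ is admissible on every needle, where $e$ is the direction of the needle, then $F^*$ is admissible for $\eta$.
\end{lemma}

\begin{proof}
The function $G=F^*$ is continuous and nonnegative. Suppose that \eqref{eq:LSI} fails for $g$. For some $\lambda<1$ and some open convex $\Omega'\Subset\Omega$, the functions
\[
f_1=(1-\lambda g)e^{-V},\qquad f_2=g\,[\log(\lambda g)-G(\nabla\log g)]\,e^{-V}
\]
have positive integrals on $\Omega'$. Replace $f_i$ by $\min\{f_i,0\}$ on $\partial\Omega'$ and by $0$ outside $\overline{\Omega'}$. It is now lower semicontinuous, so Theorem \ref{thm:loc} applies.

We have $a\neq b$, because $f_1$ and $f_2$ are never positive at the same point. The segment meets $\Omega'$, so it meets $\partial\Omega'$ in at most two points. We can thus shorten it to a compact segment in $\Omega'$ on which $l^{d-1}>0$, keeping both integrals positive. The measure $\nu\propto l^{d-1}e^{-V}$ makes it a needle, and $\int\lambda g\dd\nu<1$. Hence $g_1:=g/\int g\dd\nu$ satisfies
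\[
\int g_1\log g_1\dd\nu>\int g_1\log(\lambda g)\dd\nu>\int G(\nabla\log g)\,g_1\dd\nu .
\]
Since $G(z)\ge\sup_t\{t\,z\cdot e-F(te)\}$, this contradicts the assumption.
\end{proof}

\subsection{A dual criterion in dimension one}

In the next two lemmas, $\eta=e^{-V}$ is a probability density on $[\alpha,\beta]$, with $V\in C^1([\alpha,\beta])$ convex. A \emph{field} is a function $v\in C^1([\alpha,\beta])$ with $v(\alpha)=v(\beta)=0$.

\begin{lemma}\label{lem:dual}
Let $F:\R\to[0,+\infty]$ be Borel with $F(0)=0$. If
\begin{equation}\label{eq:dual}
\int_\alpha^\beta\exp\big(V'v-v'-F(v)\big)\dd\eta\ge1
\end{equation}
for every field $v$, then $F^*$ is admissible for $\eta$.
\end{lemma}

\begin{proof}
Let $g=e^u$ with $\int g\dd\eta=1$. Put $P=\max|u'|$ and $F_P(v)=\inf_t\{F(t)+P|v-t|\}$. Then $F_P$ is Lipschitz, $0\le F_P\le F$, and $zv-F_P(v)\le F^*(z)$ whenever $|z|\le P$. For $\lambda\in\R$, solve
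\[
V'v-v'-F_P(v)=u+\lambda,\qquad v(\alpha)=0 .
\]
The solution exists on $[\alpha,\beta]$ and depends continuously on $\lambda$. If $\lambda>\max|u|$, then $v'<0$ at each zero of $v$, so $v(\beta)<0$. Likewise $v(\beta)>0$ if $\lambda<-\max|u|$. For some $\lambda$ the solution is therefore a field, and \eqref{eq:dual} gives $e^\lambda\ge1$. Integrating by parts,
\[
\int F^*(u')\,g\dd\eta\ge\int\big(u'v-F_P(v)\big)g\dd\eta=\int\big(V'v-v'-F_P(v)\big)g\dd\eta=\int ug\dd\eta+\lambda .\qedhere
\]
\end{proof}

\subsection{Log-concave densities on an interval}

After an affine change of parameter, a needle satisfies
\begin{equation}\label{eq:norm}
\min V=V(0)=0 .
\end{equation}
We set $\eta=0$ and $V=+\infty$ outside $[\alpha,\beta]$. Let $\Phi$ be the distribution function of $\eta$ and $y_*$ its median. Put
\[
B_k:=\{V\le k\},\qquad B:=\{\eta\ge1/2\}=[z_-,z_+].
\]

\begin{lemma}\label{lem:logconcave}
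Under \eqref{eq:norm}, we have
\begin{equation}\label{eq:tail}
1-\Phi(y)\le\eta(y)(1-\Phi(0))\quad(y\ge0),\qquad\Phi(y)\le\eta(y)\Phi(0)\quad(y\le0).
\end{equation}
Consequently $\eta\ge\min\{\Phi,1-\Phi\}$, $\eta(B_k)\ge1-e^{-k}$, $y_*\in B$ and $\frac12\le|B|\le2$. Every convex modulus $\sigma$ of $V$ satisfies $\sigma(\pm\frac18)<1$.
\end{lemma}

\begin{proof}
If $y$ and $t$ have the same sign, convexity gives $\eta(y+t)\le\eta(y)\eta(t)$. Integration in $t$ yields \eqref{eq:tail}, and the listed consequences follow. At the midpoint $x$ of $B$ we have $D_V(x-\frac14,x)+D_V(x+\frac14,x)\le2\log2$. Hence $\sigma(\pm\frac18)\le\frac12\sigma(\pm\frac14)\le\log2$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:infinity}}

We have to check \eqref{eq:dual} on each needle. The argument has four parts.
\begin{enumerate}
\item For $F=\sigma$, the left side of \eqref{eq:dual} equals $1+\Sigma$. The excess $\Sigma$ is nonnegative and controls the distance from $v$ to a constant $\bar v$.
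\item If $\sigma$ is much smaller than a truncated quadratic near $\bar v$, the excess pays for the difference.
\item If $\bar v$ is large, a reflection argument shows that $1+\Sigma\ge e^{2(1-\theta)}-o(1)$.
\item We combine these estimates and return to $\R^d$.
\end{enumerate}
Until Section \ref{sec:end} we work on an interval normalized by \eqref{eq:norm}, with a convex lower semicontinuous modulus $\sigma:\R\to[0,+\infty]$ and a fixed field $v$. This setting is invariant under the symmetry which replaces $V,\sigma,v$ by $V(-\,\cdot),\sigma(-\,\cdot),-v(-\,\cdot)$.

\subsection{The excess}

Let $\ell_x(y)=V(x)+V'(x)(y-x)$ be the tangent line at $x$. Define
\[
Q(x,y):=\ell_x(y)+\sigma(x-y),\qquad T(x):=x-v(x),\qquad W(x):=e^{-Q(x,T(x))},
\]
and let $\mu$ be the measure $We^{-v'}\dd x$ on $[\alpha,\beta]$. Its total mass is the left side of \eqref{eq:dual} for $F=\sigma$.

The modulus inequality reads $Q(x,y)\le V(y)$, so $W\ge\eta(T)$. With $E(t):=e^{-t}-1+t$, put
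\[
S:=We^{-v'}-\eta(T)T'=(W-\eta(T))\,e^{-v'}+\eta(T)E(v')\ge0,\qquad\Sigma:=\int_\alpha^\beta S\dd x .
\]
We have $\eta(T)T'=(\Phi\circ T)'$ almost everywhere, and $T$ fixes $\alpha$ and $\beta$. Hence
\[
\mu([\alpha,\beta])=1+\Sigma .
\]
Where $T\in[\alpha,\beta]$, let $\Delta:=D_V(T,x)-\sigma(v)=\log(W/\eta(T))\ge0$. We shall use the bounds
\begin{equation}\label{eq:S}
S\ge\eta(T)E(v'),\qquad S\ge\eta(T)(T')_-,\qquad S\ge\eta(T)\,\Delta\,(T')_+,\qquad S\ge\tfrac12W(v')_-^2 .
\end{equation}
The first two are immediate. The third follows from $e^{-v'}\ge(T')_+$. For the last one, if $v'<0$ then $T'>0$, so that $S\ge WE(v')$. Also, since $E(t)\ge\frac13\min\{t^2,|t|\}$,
\begin{equation}\label{eq:young}
a|t|\le a^2+3E(t)\qquad(0\le a\le1,\ t\in\R).
\end{equation}

\begin{lemma}[Concentration of the field]\label{lem:conc}
Assume $\Sigma\le\frac14$. Let $x_*$ be any point with $T(x_*)=y_*$, and let $\bar v=v(x_*)$. For $0<\varepsilon\le1$,
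\[
\int\min\{\varepsilon|v-\bar v|,1\}^2\dd\mu\le(1+504\,\varepsilon)\,\Sigma .
\]
\end{lemma}

\begin{proof}
By the second bound in \eqref{eq:S}, $\Phi(T)\ge\frac14$ to the right of $x_*$ and $\Phi(T)\le\frac34$ to its left. Lemma \ref{lem:logconcave} then gives $|\mathbf 1_{x>x_*}-\Phi(T)|\le3\eta(T)$.

Let $f$ be the integrand in the statement and $Z:=\int\sqrt f\,|v'|\,\eta(T)\dd x$. Since $f(x_*)=0$ and $|f'|\le2\varepsilon\sqrt f|v'|$,
\[
Y:=\int f\,\eta(T)T'\dd x=\int f'\,\big(\mathbf 1_{x>x_*}-\Phi(T)\big)\dd x\le6\varepsilon Z .
\]
As $T'=1-v'$, we get $\int f\eta(T)\dd x\le Y+Z\le7Z$. By \eqref{eq:young} with $a=\sqrt f/14$,
\[
Z\le\frac1{14}\int f\eta(T)\dd x+42\,\Sigma\le\frac Z2+42\,\Sigma .
\]
So $Z\le84\Sigma$, and $\int f\dd\mu=\int fS\dd x+Y\le\Sigma+504\varepsilon\Sigma$.
\end{proof}

\subsection{The gain at small scales}

Set $\tau(r):=\min\{|r|,\frac12\}$ and $c_1:=2^{-24}$.

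Let $x_+$ be the first point where $T=z_+$, and let $x_-$ be the last point before it where $T=z_-$. Then $T$ maps $I:=[x_-,x_+]$ onto $B$. In this subsection we take $x_*\in I$ with $T(x_*)=y_*$, and $\bar v=v(x_*)$. If $\Sigma\le\frac14$, then
\begin{equation}\label{eq:osc}
\int_I|v'|\dd x\le16\sqrt\Sigma .
\end{equation}
Indeed, call this integral $U$. We have $|I|\le2+U$ and $\int_IE(v')\le2\Sigma$. For $0<a\le\frac12$, \eqref{eq:young} gives $U\le a(2+U)+6\Sigma/a$, hence $U\le4a+12\Sigma/a$. Now let $a\to\sqrt\Sigma$.

\begin{lemma}\label{lem:rigid}
If $\sigma(r)\le c_1\tau(r)^2$ and $|\bar v-r|\le\tau(r)/256$, then $\Sigma\ge c_1\tau(r)^2$.
\end{lemma}

\begin{proof}
By symmetry we may assume $r>0$. Write $\tau=\tau(r)$ and suppose that $\Sigma<c_1\tau^2$. By \eqref{eq:osc}, $|v-r|\le\tau/128$ on $I$. Put $\kappa:=\sigma(r+\tau/64)$, and recall that $\sigma$ is nondecreasing on $[0,\infty)$.

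\smallskip
\emph{Step 1: $\kappa\le5c_1\tau^2$.} Let $t=\tau/4$, and let $x,x'\in I$ satisfy $T(x)=y$ and $T(x')=y+t$. Then $y+2t\le x\le x'$ and $x'-y\ge r+\tau/8$. We have $D_V(y,x)=\int_y^x(u-y)\dd V'(u)$, and $u-y\le2(u-y-t)$ for $u\ge x$. Therefore
\[
\sigma(r+\tau/8)\le D_V(y,x')\le D_V(y,x)+2D_V(y+t,x')\le3\kappa+\Delta(x)+2\Delta(x').
\]
The first inequality shows that $\kappa$ is finite. By convexity, $\sigma(r+\tau/8)\ge8\kappa-7\sigma(r)$.

For $y\in B$ let $\underline\Delta(y)$ be the minimum of the continuous function $\Delta$ on $I\cap T^{-1}(y)$. This is a bounded lower semicontinuous function, and we have shown that
\[
5\kappa-7\sigma(r)\le\underline\Delta(y)+2\underline\Delta(y+t)\qquad(z_-\le y\le z_+-t).
\]
By \eqref{eq:S}, $\int_B\underline\Delta\dd y=\int_I\underline\Delta(T)T'\dd x\le2\Sigma$. The range of $y$ above has length at least $\frac38$. Averaging over it gives $5\kappa-7\sigma(r)\le16\Sigma$, which proves the claim.

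\smallskip
\emph{Step 2: choice of an interval.} Let $b=r-\tau\ge0$ and $y_2=z_+-\tau/2\in B$. Pick $x_2\in I$ with $T(x_2)=y_2$. We write $\xi=x-b$ and $\xi_2=x_2-b$. Since $0\le z_+\le2$,
\[
z_++\tau/4\le\xi_2\le\min\{3,\beta\}.
\]
Let $x_1$ be the smallest point of $[b,x_2]$ such that $b\le v\le r+\tau/64$ on $[x_1,x_2]$. On this interval $0\le\xi\le\beta$ and $T\le\xi\le x$. Thus $\ell_x(T)\le\ell_\xi(T)$, and
\begin{equation}\label{eq:Wlow}
W\ge e^{-\kappa}e^{-\ell_\xi(T)}=e^{-\kappa}\,\eta(\xi)\,e^{V'(\xi)(v-b)} .
\end{equation}

We claim that $v(x_1)\ne r+\tau/64$. Otherwise, let $x_3\le x_2$ be the first point after $x_1$ where $v=r+\tau/128$. On $(x_1,x_3]$ we have $v\ge v(x_2)$, hence $T\le y_2$. There $\xi>0$, so $\ell_\xi$ is nondecreasing and $\ell_\xi(T)\le V(y_2)\le\log2$. Thus $W\ge\frac14$. Since $x_3-x_1\le3$, the last bound in \eqref{eq:S} and the Cauchy--Schwarz inequality give
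\[
\Sigma\ge\frac1{24}\Big(\frac\tau{128}\Big)^2>c_1\tau^2,
\]
a contradiction. Consequently $x_1=b$ or $v(x_1)=b$.

\smallskip
\emph{Step 3: conclusion.} On $[x_1,x_2]$, consider
\[
P(x):=\int_{T}^{\xi}\big(\eta(u)-\eta(\xi)\big)\dd u=\Phi(\xi)-(v-b)\eta(\xi)-\Phi(T).
\]
By \eqref{eq:Wlow} and the inequality $1+u\le e^u$,
\[
P'=\eta(\xi)\big(1+V'(\xi)(v-b)-v'\big)-\eta(T)T'\le S+(e^\kappa-1)We^{-v'} .
\]
At $x_1$, either $\xi=0$, where $\eta$ is maximal, or $\xi=T$. So $P(x_1)\le0$, and
\[
P(x_2)\le\Sigma+(e^\kappa-1)(1+\Sigma)\le11c_1\tau^2 .
\]
On the other hand $z_+<\beta$, so $V(z_+)=\log2$. Convexity and $z_+\le2$ give $V(\xi_2)\ge(1+\tau/8)\log2$. We have $\eta\ge\frac12$ on $[y_2,z_+]$ and $\eta\ge\eta(\xi_2)$ on $[z_+,\xi_2]$. Hence
\[
P(x_2)\ge\frac\tau4\big(1-2^{-\tau/8}\big)\ge\frac{\tau^2}{64},
\]
which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:small}
Let $\zeta(t):=\big(2^{-30}\tau(t)^2-\sigma(t)\big)_+$. Then $\int\zeta(v)\dd\mu\le\Sigma/16$.
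\end{proposition}

\begin{proof}
It suffices to prove that $\int_{\{\zeta(v)>0\}}\tau(v)^2\dd\mu\le2^{26}\Sigma$. This is clear if $\Sigma>\frac14$. Otherwise, consider a point where $\zeta(v)>0$. By Lemma \ref{lem:rigid} with $r=v(x)$, either $|v-\bar v|>\tau(v)/256$ or $\tau(v)^2\le2^{24}\Sigma$. In both cases
\[
\tau(v)^2\le2^{16}\min\{|v-\bar v|,1\}^2+2^{24}\Sigma .
\]
By Lemma \ref{lem:conc}, the integral is at most $(505\cdot2^{16}+\frac54\cdot2^{24})\Sigma\le2^{26}\Sigma$.
\end{proof}

\subsection{The gain at large scales}\label{sec:large}

In this subsection $\psi$ is as in Theorem \ref{thm:infinity}, $m:=1-\theta$, and
\[
\sigma(t)=\psi(s|t|)\qquad\text{with}\qquad0<s\le s_0:=8\max\{t:\psi(t)\le1\}.
\]
The function $W$ is now continuous and positive. We assume that $\Sigma\le8$.

For an integer $k\ge1$, a \emph{$k$-crossing} is a connected component $[x_1,x_2]$ of $\{W\ge e^{-k}\}$ such that $T(x_1)<y_*<T(x_2)$.

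\begin{lemma}\label{lem:cross}
There is an increasing sequence $I_1\subset I_2\subset\cdots$ in which $I_k$ is a $k$-crossing. The length of $I_k$ and the oscillations of $T$ and $v$ on $I_k$ are at most $43e^k$. Moreover $\mu(I_k)\ge1-e^{-k}$.
\end{lemma}

\begin{proof}
For large $k$ the whole interval is a $k$-crossing. It remains to see that a $(k+1)$-crossing contains a $k$-crossing. The compact set $\{T=y_*\}$ avoids $\alpha$ and $\beta$, and on it $W\ge\frac12>e^{-k}$. It therefore meets only finitely many components of $\{W\ge e^{-k}\}$, and it contains none of their endpoints. The sign of $T-y_*$ is constant on each gap between these components. In a $(k+1)$-crossing this sign goes from negative to positive, so it does so across one of them.

On $I_k$ we have $\int e^{T'-1}\le9e^k$ and $\int T'>0$. Hence $\int|T'|\le2\int(T')_+\le18e^k$, and Jensen's inequality gives $|I_k|\le9e^{k+1}$. This proves the bounds by $43e^k$.

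Finally, each endpoint of $I_k=[x_1,x_2]$ either lies in $\{\alpha,\beta\}$ or satisfies $\eta(T)\le W=e^{-k}$. In the second case $T$ lies outside $B$, on the corresponding side. So \eqref{eq:tail} gives $\mu(I_k)\ge\Phi(T(x_2))-\Phi(T(x_1))\ge1-e^{-k}$.
\end{proof}

We now take $x_*\in I_1$ with $T(x_*)=y_*$, and $\bar v=v(x_*)$. Put
\[
\gamma_k:=2m-\frac1k+\log(1-e^{1-k})\qquad(k\ge2).
\]
This sequence increases to $2m$.

So far we have compared $W$ with $\eta(T)$. When $\bar v$ is large, $Q(x,\cdot)$ is close to a parabola, and $W$ can equally be compared with the value of $\eta$ at the mirror image of $T$. Where it matters, the axis of the parabola moves with speed $m$, and this produces a factor $e^{2m}$.

\begin{lemma}[Reflection]\label{lem:reflect}
For every $k\ge2$ there is $\rho_k$, depending only on $k$ and $\psi$, such that $s|\bar v|\ge\rho_k$ implies $\mu(I_k)\ge e^{\gamma_k}$.
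\end{lemma}

\begin{proof}
By symmetry we may assume $\bar v>0$. The symbols $O(1)$ and $o(1)$ refer to the limit $s\bar v\to\infty$, with bounds depending only on $k$ and $\psi$. In this limit $\bar v\to\infty$, because $s\le s_0$.

The field does not vanish on $I_k=[x_1,x_2]$, so both endpoints lie in $(\alpha,\beta)$ and $Q(x_i,T(x_i))=k$. In particular, $T(x_1)$ lies strictly to the left of $B_{k-1}$ and $T(x_2)$ strictly to its right.

\smallskip
\emph{Step 1: a base point.} Let $B'$ be the interval of length $\frac14$ with the same centre as $B$. We have $\int_{I_k}\mathbf 1_{B'}(T)(T')_+\ge\frac14$ and $\int W(T')_+\le9$. Hence some $x_0\in I_k$ satisfies $T(x_0)\in B'$ and $W(x_0)\le36$.

For the rest of this proof, translate the coordinate so that $T(x_0)=0$, and write $r=x_0=\bar v+O(1)$. The points of $T(I_k)$ and of $B_{k-1}$ are then $O(1)$. Put $A=\sigma''(r)>0$. By \eqref{eq:psi},
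\[
\sigma'(r)=(\theta+o(1))Ar,\qquad\sigma''(r+t)=(1+o(1))A\quad\text{for }t=O(1).
\]
The convex function $Q(r,\cdot)$ is at most $V\le\log2$ on $[-\frac18,\frac18]$, and $Q(r,0)\ge-\log36$. Its value, slope and second difference at $0$ are therefore bounded:
\[
Q(r,0)=O(1),\qquad a:=V'(r)-\sigma'(r)=O(1),\qquad A=O(1).
\]

\emph{Step 2: a two-point estimate.} Let $x=r+\xi\in I_k$, $y=T(x)$ and $y'\in B_{k-1}$. For $u=O(1)$, Taylor's formula gives
\[
\Pi(u):=\ell_r(u)+\sigma(x-u)=Q(r,0)+au+\sigma'(r)\xi+\frac A2(\xi-u)^2+o(1).
\]
The function $Q(x,\cdot)-\Pi=\ell_x-\ell_r$ is affine, nonpositive at $r$ and nonnegative at $x$. It vanishes at some point $\bar x=r+O(1)$. Since $Q(x,y')\le V(y')$,
\begin{align*}
Q(x,y)&\le\Pi(y)+\frac{\bar x-y}{\bar x-y'}\big(V(y')-\Pi(y')\big)\\
&=V(y')+\Pi(y)-\Pi(y')+(y'-y)\,\frac{-\sigma'(r)\xi+O(1)}{r+O(1)}\\
&=V(y')+(y-y')\Big(a+\frac A2(y+y')-A\xi+\theta A\xi\Big)+o(1).
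\end{align*}
Define the reflected map $R(x):=2m(x-r)-T(x)-2a/A$. The estimate becomes
\begin{equation}\label{eq:twopoint}
Q(x,T(x))\le V(y')+\frac A2\big(T(x)-y'\big)\big(y'-R(x)\big)+o(1),
\end{equation}
uniformly for $x\in I_k$ and $y'\in B_{k-1}$.

\smallskip
\emph{Step 3: conclusion.} At $x_1$ and $x_2$ the left side of \eqref{eq:twopoint} equals $k\ge V(y')+1$, so the product on the right is positive. Thus $R(x_2)<y'<R(x_1)$ for every $y'\in B_{k-1}$. Whenever $R(x)\in B_{k-1}$, the choice $y'=R(x)$ gives $W\ge e^{-o(1)}\eta(R)$. Finally,
\[
e^{-v'}=e^{2m}e^{-R'-1}\ge e^{2m}(R')_- .
\]
It follows that
\[
\mu(I_k)\ge e^{2m-o(1)}\int_{I_k}(\mathbf 1_{B_{k-1}}\eta)(R)\,(R')_-\dd x\ge e^{2m-o(1)}\eta(B_{k-1})\ge e^{2m-o(1)}(1-e^{1-k}).\qedhere
\]
\end{proof}

\subsection{End of the proof}\label{sec:end}

We return to $\R^d$. Replacing $\sigma$ by the modulus $\hat\sigma$ of Lemma \ref{lem:modulus} only increases $F_\sigma$. It also preserves \eqref{eq:psi}. Indeed $\theta<1$ implies $\psi(t)/t^2\to\infty$, so $\psi$ is unchanged near infinity. To prove admissibility, we may therefore assume that $F_\sigma=\sigma$ outside $K$.

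Take a needle normalized by \eqref{eq:norm}, with direction $e$, and a field $v$ on it. We use the previous notations for the modulus $t\mapsto\sigma(te)$. Lemma \ref{lem:logconcave} gives $N(te)\le8|t|$. If $te\in K$, it follows that $N(te)\le8\tau(t)$, and so $cN(te)^2\le2^{-30}\tau(t)^2$. Hence
\begin{equation}\label{eq:Fzeta}
F_\sigma(te)\le\sigma(te)+\zeta(t)\qquad(t\in\R).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:small},
\[
\int e^{-\zeta(v)}\dd\mu\ge1+\Sigma-\frac\Sigma{16}\ge1 .
\]
Together with \eqref{eq:Fzeta}, this proves \eqref{eq:dual} for $t\mapsto F_\sigma(te)$. We conclude by Lemmas \ref{lem:dual} and \ref{lem:needle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinity}]
Since $N(e)\le8$, we have $s:=\|e\|\le s_0$, as required in Section \ref{sec:large}. Enlarge the numbers $\rho_k$ so that they increase to infinity, and so that $s|\bar v|\ge\rho_k$ forces $\psi(s|v|)\ge1$, hence $\zeta(v)=0$, on $I_k$. Fix $k_0$ with $\gamma_{k_0}>0$ and put $t_k:=\rho_k+s_0(43e^k+10^4)$. Define
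\[
\delta=0\ \text{ on }[0,t_{k_0}],\qquad\delta=\gamma_k\ \text{ on }(t_k,t_{k+1}]\quad(k\ge k_0).
\]
This function depends only on $\psi$ and increases to $2m\le2$. By \eqref{eq:Fzeta} and Lemmas \ref{lem:dual} and \ref{lem:needle}, it is enough to prove that
\[
\mathcal J:=\int e^{-\zeta(v)-\delta(s|v|)}\dd\mu\ge1 .
\]
If $\Sigma>8$, then $\mathcal J\ge9e^{-2-2^{-32}}>1$. Assume now that $\Sigma\le8$, and take $I_k$ and $\bar v$ as in Section \ref{sec:large}.

Suppose first that $\rho_k\le s|\bar v|<\rho_{k+1}$ for some $k\ge k_0$. On $I_k$ we have $s|v|\le t_{k+1}$, so $\delta(s|v|)\le\gamma_k$, and also $\zeta(v)=0$. Lemma \ref{lem:reflect} gives $\mathcal J\ge e^{-\gamma_k}\mu(I_k)\ge1$.

Suppose next that $s|\bar v|<\rho_{k_0}$. Then $\delta(s|v|)$ vanishes outside $\mathcal E:=\{|v-\bar v|>10^4\}$. We claim that $\mu(\mathcal E)\le1.06\,\Sigma$. If $\Sigma\le\frac14$, this is Lemma \ref{lem:conc} with $\varepsilon=10^{-4}$. If $\Sigma>\frac14$, note that $\mathcal E$ is disjoint from $I_5$, because $43e^5<10^4$. Lemma \ref{lem:cross} then gives $\mu(\mathcal E)\le\Sigma+e^{-5}\le1.06\,\Sigma$. Therefore
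\[
\mathcal J\ge1+\Sigma-\frac\Sigma{16}-1.06\,(1-e^{-2})\,\Sigma\ge1 .
\]

This proves that $G$ is admissible, and clearly $G\le G_\sigma$. Since $\sigma$ is finite, any fixed bounded set can be removed from the suprema defining $\sigma^*(z)$ and $G(z)$ once $|z|$ is large. As $F_\sigma+\delta(\|\cdot\|)-\sigma$ tends to $2m$ at infinity, so does $\sigma^*-G$.
\end{proof}

\section{Applications and optimality}

\subsection{The criterion of Caillet and Coudreuse}\label{sec:CC}

The main theorem of \cite{CC} involves three finite convex functions $h,H,L$ vanishing at the origin. The cost $h$ is radial, strictly convex, superlinear and $C^1$. The function $H$ is radial and $C^1$ away from $0$, the function $L$ is superlinear, and the energy is $G=H+L\ge0$. The potential has a modulus of convexity $\sigma_0$, not necessarily convex, and a modulus of monotonicity $\omega$:
\[
(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge\omega(x-y).
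\]
The theorem states that \eqref{eq:LSI} holds provided that, for $z\ne0$ and $v=\nabla h^*(z)$,
\begin{equation}\label{eq:CC}
L(z)+L^*(v)\le\sigma_0(v)+\frac{|\nabla H(z)|}{|v|}\,\omega(v).
\end{equation}

\begin{proposition}\label{prop:CC}
Under these assumptions, $\sigma:=G^*$ is a modulus of convexity of $V$. Theorem \ref{thm:main} applies to it, and
\[
G_{\sigma_V}\le G_\sigma\le G,\qquad\sigma_V^*\le G .
\]
\end{proposition}

\begin{proof}
We run the scheme of \cite{CC} on points instead of measures. Fix $x,y\in\Omega$ and $z\in\R^d$. Let $U(x')=V(x')+(z-\nabla V(x))\cdot x'$ on the segment $[x,y]$, and $U=+\infty$ elsewhere. A subgradient of $U$ is the gradient of this expression plus an outer normal to the segment. Hence both modulus inequalities hold for $U$, with arbitrary subgradients.

Set $x_0=x$ and $z_0=z\in\partial U(x_0)$. Let $x_{k+1}$ minimize $U+h(x_k-\cdot)$. Put $v_{k+1}=x_k-x_{k+1}$ and $z_{k+1}=\nabla h(v_{k+1})\in\partial U(x_{k+1})$. By Young's inequality,
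\[
U(x_k)-U(x_{k+1})\le z_k\cdot v_{k+1}-\sigma_0(v_{k+1})\le L(z_k)+L^*(v_{k+1})-\sigma_0(v_{k+1}).
\]
If $z_{k+1}\ne0$, then $\nabla H(z_{k+1})$ is a nonnegative multiple of $v_{k+1}$, so
\[
\frac{|\nabla H(z_{k+1})|}{|v_{k+1}|}\,\omega(v_{k+1})\le\nabla H(z_{k+1})\cdot(z_k-z_{k+1})\le H(z_k)-H(z_{k+1}).
\]
With \eqref{eq:CC} we obtain $U(x_k)-U(x_{k+1})\le G(z_k)-G(z_{k+1})$. This also holds if $z_{k+1}=0$, since then $x_{k+1}=x_k$. Summing gives $U(x)-U(x_n)\le G(z)$.

By minimality $\sum h(v_k)<\infty$. So $z_n\to0$, and $U(x_n)-U(y)\le z_n\cdot(x_n-y)\to0$. We conclude that
\[
z\cdot(x-y)-D_V(y,x)=U(x)-U(y)\le G(z).
\]
Thus $G^*$ is a modulus, and $G^*\le\sigma_V$. The set $\{G^*\le1\}$ is bounded because $G$ is finite. Finally, $G_\sigma$ decreases when $\sigma$ increases.
\end{proof}

The improvement is strict in the main example of \cite{CC}, where $V=|x|^p/p$ on $\R^d$ up to a constant and $p>2$. By homogeneity and rotation invariance, $\sigma_V=\frac\lambda p|\cdot|^p$ for some $\lambda>0$. Every energy allowed by \eqref{eq:CC} is then at least $|z|^q/(q\lambda^{q-1})$. The energy in \eqref{eq:power} never exceeds this function. It has a higher order of vanishing at zero, and it is smaller by $2(2-q)+o(1)$ at infinity.

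\subsection{Optimality up to a dilation}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(i)]
We take $\sigma=\sigma_V$. Let $x,y\in\Omega$ and $z\in\R^d$ with $a:=z\cdot(x-y)>0$, and put $D=D_V(y,x)$. Choose $w=\nabla V(x)-z$ and $g(x')\propto e^{z\cdot x'}$, and let $\Omega'$ be a cylinder shrinking to the segment $[x,y]$. In the limit, \eqref{eq:LSI} becomes
\[
\tilde G(z)\ge\log\int_0^1e^{a(t-\bar t)}\dd\nu(t).
\]
Here $\nu$ is the probability measure on $[0,1]$ with density proportional to $e^{-D_V(x-t(x-y),x)}$, and $\bar t$ is its mean. This density is nonincreasing and at least $e^{-D}$. In particular $\bar t\le\frac12$, so
\begin{equation}\label{eq:lower}
\tilde G(z)\ge\log\Big(1+e^{-D}\int_0^{1/2}(e^{au}-1-au)\dd u\Big)\ge\log\Big(1+\frac{a^2}{48}e^{a/8-D}\Big).
\end{equation}
The last step is a comparison of power series, using $\binom{j+3}{3}\le4^j$.

Let $M\ge8$ and $z\ne0$. Suppose first that $\sigma^*(z)>1$. For any pair with $z\cdot(x-y)-D>1$, inequality \eqref{eq:lower} applied to $Mz$ gives $\tilde G(Mz)\ge z\cdot(x-y)-D$. By \eqref{eq:best}, $\tilde G(Mz)\ge\sigma^*(z)\ge G_\sigma(z)$.

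Suppose now that $\sigma^*(z)\le1$. Since $\sigma^*\ge N_*-1$, we have $n:=N_*(z)\le2$, and $z':=3z/n$ satisfies $\sigma^*(z')\ge2$. So there is a pair with $z'\cdot(x-y)-D\ge1$. Moving $y$ towards $x$ and using the convexity of $D_V(\cdot,x)$, we can arrange that $z'\cdot(x-y)=1$ and $D\le1$. Then \eqref{eq:lower} and the concavity of the logarithm give
\[
\tilde G(Mz)\ge\log\Big(1+\frac{M^2n^2}{432e}\Big)\ge\frac{n^2}4\log\Big(1+\frac{M^2}{108e}\Big).
\]
For a large universal $M$, this is at least $n^2/(4c)\ge G_\sigma(z)$.
\end{proof}

Part (ii) of Theorem \ref{thm:optimal} rests on an explicit construction, given in the appendix.

\appendix

\section{Sharpness for moduli of $p$-power type}

Let $p>2$, $\theta=1/(p-1)$ and $m=1-\theta=2-q$.

\begin{proposition}\label{prop:example}
In every dimension there is a sequence of triples $(\Omega_n,V_n,g_n)$, with $V_n$ of modulus $|\cdot|^p/p$ and $g_n$ a test function for $\eta_n=e^{-V_n}$, such that
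\[
\limsup_{n\to\infty}\int\Big(\frac{|\nabla\log g_n|^q}q-\log g_n\Big)g_n\dd\eta_n\le2m,
\]
and $|\nabla\log g_n|\to\infty$ in probability under $g_n\eta_n$.
\end{proposition}

\begin{proof}
We start with $d=1$. The entropy and the quantity $\sigma^*((\log g)')$ are unchanged when the variable and the modulus are dilated together. We may therefore work with
\[
\sigma(t)=\frac{\theta r^2}p\Big|\frac tr\Big|^p,\qquad r\to\infty,
\]
for which $\sigma'(r)=\theta r$ and $\sigma''(r)=1$. Put
\[
\Lambda=\log r,\qquad J=[r,r+2\Lambda],\qquad X=x-r-\Lambda,\qquad Y=y-m\Lambda .
\]

\emph{Step 1: the potential.} Define $V$ on $J$, up to an additive constant, by
\[
V'(r)=\theta r,\qquad xV''(x)=\sigma'(x)+mX-m^2\Lambda .
\]
Then $V''=\theta+O(\Lambda/r)$. As before, let $Q(x,y)=\ell_x(y)+\sigma(x-y)$. For $x\in J$ and $|Y|\le10\Lambda$,
\begin{align*}
\partial_xQ&=\sigma'(x-y)-(x-y)V''(x)=-m(X+Y)+O(\Lambda^2/r),\\
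\partial_yQ&=V'(x)-\sigma'(x-y)=Y-mX+O(\Lambda^2/r).
\end{align*}
Choose the additive constant so that $Q=0$ at $X=Y=0$. Uniformly on the same set,
\begin{equation}\label{eq:Qexp}
Q(x,y)=\frac{Y^2}2-mXY-\frac m2X^2+o(1)=\frac{1+m}2Y^2-\frac m2(X+Y)^2+o(1).
\end{equation}
Extend $V$ to $[0,r)$ by $V(y):=\max_{x\in J}Q(x,y)$.

\smallskip
\emph{Step 2: the modulus.} Since $p-1>1$, there is $C_p\ge1$ such that
\[
\sigma(w+t)\le(p-1)\sigma(w)+C_p\sigma(t)\qquad(w,t\ge0).
\]
We have $\sigma(t)=o(t^2)$ uniformly for $|t|\le2\Lambda$. So for large $r$,
\[
D_V(y,x)\ge\frac\theta4(x-y)^2\ge C_p\sigma(x-y)\qquad(x,y\in J).
\]
Hence $V\ge Q(x,\cdot)$ on all of $[0,r+2\Lambda]$ for every $x\in J$. This is the modulus inequality at base points in $J$.

Now take a base point $y\in[0,r)$. Choose $x\in J$ with $V(y)=Q(x,y)$, and let $\ell$ be the tangent line of $Q(x,\cdot)$ at $y$. On $[0,\infty)$ we have $|\sigma'(a)-\sigma'(b)|\ge\sigma'(|a-b|)$. For $y'\le x$ this gives
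\[
V(y')-\ell(y')\ge Q(x,y')-\ell(y')\ge\sigma(y-y').
\]
For $y'=x+t$ with $t>0$, put $w=x-y$. Then
\[
V(y')-\ell(y')\ge C_p\sigma(t)+\sigma'(w)(w+t)-\sigma(w)\ge C_p\sigma(t)+(p-1)\sigma(w)\ge\sigma(w+t).
\]
So $V$ is convex, and it satisfies the modulus inequality at every point of differentiability.

\smallskip
\emph{Step 3: the test function.} Let $Z=\int_0^{r+2\Lambda}e^{-V}$ and $\eta=e^{-V}/Z$. By \eqref{eq:Qexp}, $V(y)\le\frac{1+m}2Y^2+o(1)$ for $|Y|\le m\Lambda$. Hence $Z\ge\sqrt{2\pi/(1+m)}-o(1)$.

Let $\varrho$ be the probability density on $(0,r+2\Lambda)$ proportional to $e^{-(1+m)X^2/2}$, and let $g=\varrho/\eta$. Then
\begin{equation}\label{eq:entlow}
\int g\log g\dd\eta=\int\varrho\log\varrho+\int V\varrho+\log Z\ge\int V\varrho-\frac12-o(1).
\end{equation}
We have $(\log g)'=V'-(1+m)X$ and $x-y=r+\theta\Lambda+X-Y$. For $x\in J$,
\begin{align*}
\sigma^*\big((\log g)'(x)\big)-V(x)&=\sup_{y\in\R}\big\{-Q(x,y)-(1+m)X(x-y)\big\}\\
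&=-(1+m)(r+\theta\Lambda)X+(1+m)\Big(2m-\frac12\Big)X^2+o(1).
\end{align*}
Indeed, the quadratic approximation given by \eqref{eq:Qexp} is maximal at $Y=(1+2m)X$, and concavity in $y$ confines the supremum to $|Y|\le10\Lambda$.

The term linear in $X$ has zero integral against $\varrho$ on $J$. Outside $J$, the mass of $\varrho$ is $O(e^{-\Lambda^2/2})$, while $|V|$ and $\sigma^*((\log g)')$ are bounded by a power of $r$. Therefore
\[
\int\sigma^*\big((\log g)'\big)\varrho=\int V\varrho+2m-\frac12+o(1).
\]
Subtracting \eqref{eq:entlow} gives the required bound $2m+o(1)$. Moreover $(\log g)'=\theta r+O(\Lambda)$ on $J$, so $\sigma^*((\log g)')\to\infty$ uniformly there.

\smallskip
\emph{Step 4: regularity and higher dimension.} Mollifying $V$ on a slightly smaller interval preserves the modulus. The potentials converge uniformly, and their derivatives converge boundedly almost everywhere. All the estimates thus persist for a sufficiently fine mollification.

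Dilate so that the modulus is $|t|^p/p$. For $d\ge2$, use the potential $V(x_1)+C|x'|^2$, normalized, on the product of the interval with the unit ball of $\R^{d-1}$, and keep the test function $g(x_1)$. On bounded sets $|v|^p/p\le|v_1|^p/p+C|v'|^2$ for $C$ large enough, so this potential has modulus $|\cdot|^p/p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(ii)]
Suppose that the conclusion fails. Then there is $k>2m$ such that $\tilde G(z)\le|z|^q/q-k$ outside a ball, and $\tilde G$ is bounded on this ball. Along the sequence of Proposition \ref{prop:example},
\[
\limsup_{n\to\infty}\int\big(\tilde G(\nabla\log g_n)-\log g_n\big)g_n\dd\eta_n\le2m-k<0 .
\]
This contradicts the admissibility of $\tilde G$.
\end{proof}

\end{document}
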